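\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\pp}[1]{\mathbb P\left\{#1\right\}}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sF}{\mathsf F}
\DeclareMathOperator{\rk}{rk}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Typical sumsets of linear codes under a free choice of digits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integer sum of two codewords from a random linear code of rate $R$ over a prime field $\F_q$ lies with high probability in a set of size about $2^{n\min\{2R,R+D\}}$. Zhu and Gastpar computed the threshold $D$ for the digits $0,\ldots,q-1$. It equals $1/2$ for $q=2$ and approaches $\log\sqrt e\approx0.72$ for large $q$. We ask how low the threshold can be made with other integer representatives, chosen for blocks of any length and with no constraint on their size. We show that the least threshold $D^*(q)$ satisfies $1/2-q^{-1/70}\le D^*(q)\le1/2$, so it tends to half a bit. Half a bit is nevertheless not a universal lower bound, since $1/3\le D^*(2)<0.49996$. The constant $D^*(q)$ also determines the smallest typical sumset that an arbitrary long linear code can be given. The lower bound for large $q$ follows from a discrete entropy power inequality that is uniform in the dimension. If $X,Y$ are independent and finitely supported in $\Z^r$, and all their linear projections have at least $t$ bits of entropy per dimension, then $H(X+Y)$ exceeds the average of $H(X)$ and $H(Y)$ by at least $r(1/2-2^{-t/70})$.
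\end{abstract}

\section{Introduction}

Linear codes are useful in multi-user networks because a receiver can often decode a sum of codewords when it cannot decode the codewords themselves \cite{Wilson,Nazer}. An additive channel, however, adds real numbers. Field elements have to be represented by integers before they are sent, and the integer sum of two codewords then carries more information than their modulo sum. Zhu and Gastpar \cite{ZG} measured this excess. They showed that for most linear codes of rate $R$ over $\F_q$, the integer sum concentrates on a \textit{typical sumset} of size about $2^{n\min\{2R,R+D(q)\}}$. Here $D(q)=H(U_1+U_2)-\log q$, with $U_1,U_2$ independent and uniform on $\{0,\ldots,q-1\}$. We have $D(2)=1/2$, and $D(q)\to\log\sqrt e\approx0.72$ as $q\to\infty$.

This threshold depends on the digits as well as on the field. For $q=3$ the digits $\{0,1,2\}$ give $0.61$ bit, while $\{0,1,5\}$ give $0.92$ bit. Consecutive digits are the best choice for a single symbol, by the rearrangement inequalities in \cite{MWW}. But one may also represent $b$ symbols at a time, using any complete set of residues of $\Z^b$ modulo $q$. How low can the threshold be made in this way? There are two reasons to guess that the answer is $1/2$. It is the smallest value of $D(q)$. It is also the entropy gained by adding two i.i.d.\ Gaussian variables, which Shannon's entropy power inequality shows to be the least possible gain for continuous variables.

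The question is related to two lines of work. The first looks for digits that minimize the frequency of carries \cite{DSS,Alon}. The closest result there is due to Shao \cite{Shao}, who bounds this frequency for digit sets in $\Z^b$ when $b$ is fixed and the base is large. We are concerned with the entropy of the carries, and we let $b$ grow while the base is fixed. The second line concerns discrete entropy power inequalities. Tao \cite{Tao} proved that $H(X+X')\ge H(X)+1/2-o(1)$ for i.i.d.\ variables of large entropy in a torsion-free group. See \cite{GGK,Wang,Stab} for recent extensions and stability results, and \cite{FGR} for log-concave vectors in a fixed dimension. Our problem needs half a bit \textit{per dimension}, with an error that does not depend on the dimension and with no assumption on the shape of the distribution. To our knowledge no such inequality was available. The weak polynomial Freiman--Ruzsa theorem over the integers \cite{GMT,GGMT} is uniform in the dimension, but its constant is far from the one needed here.

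In this paper we show that the guess is correct in the limit of large $q$ and false for $q=2$. For every prime $q$ the least threshold $D^*(q)$ lies between $1/2-q^{-1/70}$ and $1/2$. The lower bound comes from an entropy power inequality of the kind just described, which is our main technical result. For $q=2$ we prove that some digit sets have a threshold slightly below $1/2$, and that no centrally symmetric digit set does. We also give a variational formula for $D^*(q)$, but we do not determine its exact value for any $q$. As an application, we express in terms of $D^*(q)$ the smallest typical sumset that any given sequence of linear codes can have.

\section{Typical sumsets of lifted linear codes}

\subsection{Preliminaries and notations}

Throughout, $q$ is a prime, logarithms are to base $2$, and every random variable takes finitely many values. We write $X'$ for an independent copy of $X$. Addition and subtraction in $\F_q^n$ are denoted by $\oplus$ and $\ominus$ when they need to be distinguished from the integer operations. We write $a\doteq2^{nc}$ if $\frac1n\log a\to c$. An event holds \textit{asymptotically almost surely} (a.a.s.) if its probability tends to $1$. If $W$ takes at most $L$ values and $\mathcal K$ is a finite set, then conditioning on whether $W\in\mathcal K$ gives
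\begin{align}
H(W)\le1+\log(1+|\mathcal K|)+\pp{W\notin\mathcal K}\log L.
\label{eq:fano}
\end{align}

The \textit{Ruzsa distance} of two random variables in an abelian group is
\begin{align*}
d[X;Y]:=H(X-Y)-\tfrac12H(X)-\tfrac12H(Y),
\end{align*}
computed with $X$ and $Y$ independent. It is symmetric and satisfies the triangle inequality $d[X;Z]\le d[X;Y]+d[Y;Z]$ \cite[Thm.~1.10]{Tao}. The one deep result that we use is the following theorem of Gowers, Green, Manners and Tao.

\begin{lemma}[Entropic polynomial Freiman--Ruzsa theorem {\cite[Thm.~1.8]{GGMT}}]
For any random variables $X,Y$ in $\F_2^w$ there is a subspace $E\subseteq\F_2^w$ such that
\begin{align*}
d[X;U_E]+d[Y;U_E]\le11\,d[X;Y],
\end{align*}
where $U_E$ is uniform on $E$.
\label{lem:pfr}
\end{lemma}

\subsection{Problem statement and main results}

\begin{definition}[Lifting]
A \textit{lifting} of length $b$ is a map $\sigma:\F_q^b\to\Z^b$ with $\sigma(\ve u)\equiv\ve u\pmod q$ for all $\ve u$. Its image is its \textit{digit set}. Its \textit{threshold} is
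\begin{align*}
D_\sigma:=\frac1bH\big(\sigma(U_1)+\sigma(U_2)\big)-\log q,
\end{align*}
where $U_1,U_2$ are independent and uniform on $\F_q^b$. If $b$ divides $n$, we apply $\sigma$ to a vector in $\F_q^n$ block by block.
\end{definition}

The integer sum determines the modulo sum. Hence $bD_\sigma$ is the conditional entropy of the carry $(\sigma(U_1)+\sigma(U_2)-\sigma(U_1\oplus U_2))/q$ given $U_1\oplus U_2$.

Following \cite{ZG}, we generate two nested codes from one matrix $\ve G\in\F_q^{n\times k_1}$. Let $k_2\le k_1$, and let the messages $M_1$ and $M_2$ be independent and uniform on $\F_q^{k_1}$ and on its subspace $\F_q^{k_2}\times\{\ve0\}$, respectively. The codewords are $T_j^n:=\ve GM_j$ and the sum codeword is
\begin{align*}
W^n:=\sigma(T_1^n)+\sigma(T_2^n).
\end{align*}
Let $P_{\mathcal S}$ be the distribution of $W^n$ for the given $\ve G$. A \textit{typical sumset} is a sequence of sets $\mathcal K^{(n)}$ that contain the sum codeword with probability tending to $1$. The next statement extends \cite[Thm.~1]{ZG} to general liftings and explains the name of $D_\sigma$.

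\begin{proposition}[Threshold of a lifting]
Fix a lifting $\sigma$ of length $b$, and let $n\to\infty$ through multiples of $b$ with $\frac{k_j}n\log q\to R_j$, where $0<R_2\le R_1<\log q$. If the entries of $\ve G$ are i.i.d.\ uniform, then
\begin{align*}
-\frac1n\log P_{\mathcal S}(W^n)\to R_1+\min\{R_2,D_\sigma\}
\end{align*}
in probability over $\ve G$ and the messages. Consequently the codes a.a.s.\ have a typical sumset with $|\mathcal K^{(n)}|\doteq2^{n(R_1+\min\{R_2,D_\sigma\})}$, and none that is exponentially smaller.
\label{prop:threshold}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:threshold}.
\end{IEEEproof}

\begin{definition}[Least threshold]
$D^*(q)$ is the infimum of $D_\sigma$ over all liftings of all lengths.
\end{definition}

\begin{theorem}[Bounds on the least threshold]
For every prime $q$,
\begin{align*}
\max\left\{\frac1{14},\ \frac12-q^{-1/70}\right\}\le D^*(q)\le\frac12.
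\end{align*}
In particular $D^*(q)\to1/2$ as $q\to\infty$.
\label{thm:main}
\end{theorem}

The upper bound is a consequence of the next result, which turns an arbitrary distribution on integer vectors into a digit set.

\begin{theorem}[Variational formula]
For every prime $q$,
\begin{align}
D^*(q)=\inf_X\ \frac{H(X+X')-H(X)}{H(X\bmod q)}\,\log q,
\label{eq:formula}
\end{align}
where $X$ ranges over finitely supported random vectors in $\Z^m$, $m\ge1$, with $H(X\bmod q)>0$.
\label{thm:formula}
\end{theorem}

Both theorems are proved in Section~\ref{sec:main}.

\begin{remark}
The exponent $1/70$ has not been optimized, and the bound $1/2-q^{-1/70}$ is informative only for very large $q$. Its content is that the loss is polynomially small in $q$ whatever the block length. We do not know whether $D^*(q)=1/2$ for odd $q$.
\end{remark}

\subsection{The binary case}

For $q=2$ the ordinary digits already attain the Gaussian value $1/2$. They can still be improved, but only by an asymmetric digit set.

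\begin{corollary}[Least threshold, binary case]
We have
\begin{align*}
1/3\le D^*(2)<0.49996.
\end{align*}
If the digit set $\mathcal A$ of a binary lifting $\sigma$ satisfies $\mathcal A=\ve c-\mathcal A$ for some vector $\ve c$, then $D_\sigma\ge1/2$.
\label{cor:binary}
\end{corollary}
\begin{IEEEproof}
Let $X$ take the values $0,1,2$ with probabilities $0.514$, $0.483$, $0.003$. Appendix~\ref{app:binary} shows that the ratio in (\ref{eq:formula}) is then below $0.49996$. It also proves $D^*(2)<1/2$ without numerical computation.

For the lower bounds let $X=\sigma(U_1)$ and $X'=\sigma(U_2)$, so that $H(X)=b$. Each of $X+X'$ and $X-X'$ determines $U_1\oplus U_2$, and together they determine $(X,X')$. Hence $H(X+X')+H(X-X')\ge2b+b$, that is,
\begin{align*}
d[X;-X]+d[X;X]\ge b.
\end{align*}
The first term equals $bD_\sigma$. For a symmetric digit set the two terms are equal. In general the triangle inequality gives
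\begin{align}
d[X;X]\le d[X;-X]+d[-X;X]=2\,d[X;-X],
\label{eq:sumdiff}
\end{align}
and so $3D_\sigma\ge1$.
\end{IEEEproof}

\begin{remark}
The digits $0,\ldots,q-1$ are therefore not optimal for any prime. Indeed, for $q\ge3$, bounding Shannon entropy from below by collision entropy gives $D(q)\ge\log\frac{3q^2}{2q^2+1}\ge\log\frac{27}{19}>\frac12$.
\end{remark}

\subsection{Entropy of sumsets}

The lower bound for large $q$ uses only one property of a digit set, namely that none of its linear projections has small entropy.

\begin{theorem}[Dimension-free discrete entropy power inequality]
Let $X,Y$ be independent finitely supported random vectors in $\Z^r$, and let $t\ge0$. Suppose that
\begin{align}
\tfrac12H(\ve AX)+\tfrac12H(\ve AY)\ge t\,\rk\ve A
\label{eq:hyp}
\end{align}
for every integer matrix $\ve A$ with $r$ columns, where $\rk$ denotes rank. Then
\begin{align*}
H(X+Y)\ge\tfrac12H(X)+\tfrac12H(Y)+r\left(\tfrac12-2^{-t/70}\right).
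\end{align*}
\label{thm:epi}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:epi}.
\end{IEEEproof}

\begin{remark}
Vectors with i.i.d.\ binomial coordinates show that the constant $1/2$ cannot be increased. A lower bound on $H(X)$ and $H(Y)$ alone would not suffice, because all the entropy could lie in one coordinate. Nor does the theorem follow from the case $r=1$ and the chain rule. Under (\ref{eq:hyp}) the first coordinate of $X$ may determine all the others, and this does happen for digit sets.
\end{remark}

\section{Proof of Theorem~\ref{thm:epi}}
\label{sec:epi}

We first prove a similar bound for the average of $H(X+Y)$ and $H(X-Y)$. As in Corollary~\ref{cor:binary}, the sum and the difference have the same parity, and this gives the result at once when the parity is uniform. In general we pass to a sublattice on which a lack of uniformity forces the parity itself to gain entropy under addition. Conditioning on the parity then leads to a recursion in $t$. In the last step we remove the difference by conditioning on the sum of two copies, which produces a symmetric distribution.

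Passing to sublattices by means of a structure theorem over $\F_2$ is an idea of Green, Manners and Tao \cite{GMT}. Splitting two copies into their sum and the conditional law given the sum is taken from \cite{GGMT}. The comparison of a sum with a difference is familiar from proofs of Gaussian optimality such as \cite{GengNair}.

\begin{definition}[Pairs]
A \textit{pair} over an abelian group $\Lambda$ is a tuple $\sP=(X,A;Y,B)$, where $X,Y$ take values in $\Lambda$ and $(X,A)$ is independent of $(Y,B)$. We call $A,B$ the \textit{side information}, and we call $\sP$ \textit{plain} if they are constant. Define
\begin{align*}
h(\sP)&:=\tfrac12H(X|A)+\tfrac12H(Y|B),\\
d_\pm(\sP)&:=H(X\pm Y|A,B)-h(\sP),\\
J(\sP)&:=d_+(\sP)+d_-(\sP).
\end{align*}
Let $\Gamma$ be a subgroup of $\Lambda$. The \textit{quotient} $\sP/\Gamma$ is the pair over $\Lambda/\Gamma$ obtained by reducing $X$ and $Y$ modulo $\Gamma$. The \textit{fibre} $\sP|\Gamma$ is the pair over $\Gamma$ obtained by appending $X\bmod\Gamma$ to $A$ and $Y\bmod\Gamma$ to $B$, and subtracting from $X$ and $Y$ fixed representatives of their cosets.
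\end{definition}

We have $d_\pm\ge0$, because adding an independent variable does not decrease entropy. Translating $X$ and $Y$ by functions of their side information changes none of these quantities, either for the pair or for its quotients and fibres. Hence the representatives are immaterial, and for $\Gamma'\subseteq\Gamma$ we may identify $(\sP|\Gamma)|\Gamma'$ with $\sP|\Gamma'$.

\begin{lemma}[Fibring {\cite[Prop.~1.4]{GMT}}]
For every pair $\sP$ and every subgroup $\Gamma$,
\begin{align*}
h(\sP)=h(\sP/\Gamma)+h(\sP|\Gamma),\qquad d_\pm(\sP)\ge d_\pm(\sP/\Gamma)+d_\pm(\sP|\Gamma).
\end{align*}
\label{lem:fibring}
\end{lemma}
\begin{IEEEproof}
The identity is the chain rule. The chain rule also gives
\begin{align*}
H(X\pm Y|A,B)=H\big((X\pm Y)\bmod\Gamma\,\big|\,A,B\big)+H\big(X\pm Y\,\big|\,(X\pm Y)\bmod\Gamma,A,B\big).
\end{align*}
The last term can only decrease if we condition on both $X\bmod\Gamma$ and $Y\bmod\Gamma$. Subtracting the identity proves the inequality.
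\end{IEEEproof}

By a \textit{lattice} we mean a free abelian group of finite rank. A subgroup $V$ of a lattice $\Lambda$ is \textit{primitive} if $\Lambda/V$ is again a lattice. Every subgroup $\Gamma$ lies in a unique primitive subgroup $\widehat\Gamma$ of the same rank.

\begin{definition}[Spread pairs]
A pair $\sP$ over a lattice $\Lambda$ is \textit{$t$-spread} if $h(\sP/V)\ge t\,\rk(\Lambda/V)$ for every primitive subgroup $V$.
\end{definition}

The primitive subgroups of $\Z^r$ are the kernels of integer matrices. Thus (\ref{eq:hyp}) says that the plain pair $(X;Y)$ is $t$-spread. The quotient of a $t$-spread pair by a primitive subgroup is again $t$-spread.

We will choose subgroups by maximization, and the following observation shows that the maxima exist. Let $\Delta$ be the finite set of differences between two values of $X$ that are possible given the same value of $A$, together with the corresponding differences for $(Y,B)$. Then $h(\sP|\Gamma)$ and $d_\pm(\sP|\Gamma)$ depend only on $\Gamma\cap\Delta$, because this set determines how the cosets of $\Gamma$ partition the conditional supports.

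\begin{lemma}[A spread fibre]
For every pair $\sP$ over a lattice $\Lambda$ and every $s\ge0$, there is a primitive subgroup $V$ such that $\sP|V$ is $s$-spread and $h(\sP/V)\le s\,\rk(\Lambda/V)$.
\label{lem:spread}
\end{lemma}
\begin{IEEEproof}
Choose a primitive $V$ that maximizes $h(\sP|V)-s\,\rk V$. Comparison with $\Lambda$ gives the bound on $h(\sP/V)$. If $V'$ is primitive in $V$, then it is primitive in $\Lambda$, and comparison with $V'$ gives
\begin{align*}
h\big((\sP|V)/V'\big)=h(\sP|V)-h(\sP|V')\ge s\,\rk(V/V').
\end{align*}
Hence $\sP|V$ is $s$-spread.
\end{IEEEproof}

The next lemma makes use of the common parity of the sum and the difference.

\begin{lemma}[Parity inequality]
Let $\sQ$ be a pair over a lattice $\Gamma$, and let $V\subseteq\Gamma$ be primitive. Then
\begin{align}
J(\sQ/2V)\ge d_+(\sQ/2\Gamma)+h(\sQ/2\Gamma)+h(\sQ/V)-h(\sQ/2V).
\label{eq:parityV}
\end{align}
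In particular, taking $V=\{0\}$,
\begin{align}
J(\sQ)\ge d_+(\sQ/2\Gamma)+h(\sQ/2\Gamma).
\label{eq:parity}
\end{align}
\label{lem:parity}
\end{lemma}
\begin{IEEEproof}
All entropies in this proof are conditioned on the side information. Let $\hat X,\hat Y$ be the images of $X,Y$ in $\Gamma/V$, and let $\bar X,\bar Y$ be their images in $\Gamma/2\Gamma$. Since $V$ is primitive, $V\cap2\Gamma=2V$. So $X\bmod2V$ is equivalent to $(\hat X,\bar X)$, and $(X\pm Y)\bmod2V$ is equivalent to $(\hat X\pm\hat Y,\bar X+\bar Y)$. As $\Gamma/V$ has no torsion, $\hat X+\hat Y$ and $\hat X-\hat Y$ together determine $(\hat X,\hat Y)$. Submodularity of entropy therefore gives
\begin{align*}
J(\sQ/2V)+2h(\sQ/2V)&=H(\hat X+\hat Y,\bar X+\bar Y)+H(\hat X-\hat Y,\bar X+\bar Y)\\
&\ge H(\bar X+\bar Y)+H(\hat X,\hat Y)+H(\bar X+\bar Y|\hat X,\hat Y).
\end{align*}
The first term in the last line equals $d_+(\sQ/2\Gamma)+h(\sQ/2\Gamma)$, and the second equals $2h(\sQ/V)$. By independence the third is at least
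\begin{align*}
\tfrac12H(\bar X|\hat X)+\tfrac12H(\bar Y|\hat Y)=h(\sQ/2V)-h(\sQ/V).
\end{align*}
Rearranging gives (\ref{eq:parityV}).
\end{IEEEproof}

To apply (\ref{eq:parity}) we need to know that the parity has large entropy. This is where Lemma~\ref{lem:pfr} enters.

\begin{lemma}[Estimate of the dimension]
Let $\sP$ be a pair over $\F_2^w$ such that $13\,d_+(\sP/E)<h(\sP/E)$ for every subspace $E\ne\F_2^w$. Then $w\le h(\sP)+13\,d_+(\sP)$.
\label{lem:dimension}
\end{lemma}
\begin{IEEEproof}
Let $X_a$ and $Y_b$ have the conditional laws of $X$ given $A=a$ and of $Y$ given $B=b$. In characteristic two, $d_+(\sP)=\mathbb E_{a,b}\,d[X_a;Y_b]$. For a subspace $E$ we have $H(X_a+U_E)=H(X_a\bmod E)+\dim E$, and likewise for $Y_b$. Hence
\begin{align*}
\Phi(E):=\mathbb E_a\,d[X_a;U_E]+\mathbb E_b\,d[Y_b;U_E]=\dim E+2h(\sP/E)-h(\sP).
\end{align*}
Let $E_{ab}$ be the subspace that Lemma~\ref{lem:pfr} gives for $X_a$ and $Y_b$. Apply the triangle inequality through $Y_b$ in the first term of $\Phi$, and through $X_a$ in the second. This gives
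\begin{align*}
\Phi(E_{ab})\le\mathbb E_{a'}\,d[X_{a'};Y_b]+\mathbb E_{b'}\,d[X_a;Y_{b'}]+11\,d[X_a;Y_b].
\end{align*}
The right side has mean $13\,d_+(\sP)$ over $a,b$. So some subspace $E$ satisfies
\begin{align}
\dim E+2h(\sP/E)\le h(\sP)+13\,d_+(\sP).
\label{eq:subspace}
\end{align}

We now use induction on $w$. The case $w=0$ is trivial. For $w\ge1$ we have $E\ne\{0\}$, since otherwise (\ref{eq:subspace}) would contradict the hypothesis. The pair $\sP/E$ also satisfies the hypothesis, so
\begin{align*}
w-\dim E\le h(\sP/E)+13\,d_+(\sP/E)\le2h(\sP/E).
\end{align*}
Together with (\ref{eq:subspace}) this proves the claim.
\end{IEEEproof}

\begin{lemma}[Choice of the sublattice]
Let $\sP$ be a pair over a lattice $\Lambda$, and let $s\ge0$. There is a subgroup $\Gamma\subseteq\Lambda$ such that $\sQ:=\sP|\Gamma$ and $w:=\rk\Gamma$ have the following properties.
\begin{itemize}
\item[(a)] $h(\sQ)-7J(\sQ)-sw\ge h(\sP)-7J(\sP)-s\,\rk\Lambda$.
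\item[(b)] $\sQ$ is $s$-spread.
\item[(c)] $w\le h(\sQ/2\Gamma)+13\,d_+(\sQ/2\Gamma)\le2h(\sQ/2\Gamma)$.
\end{itemize}
\label{lem:core}
\end{lemma}
\begin{IEEEproof}
Choose $\Gamma$ to maximize $h(\sP|\Gamma)-7J(\sP|\Gamma)-s\,\rk\Gamma$ over all subgroups, primitive or not. This gives (a). Replacing $\Gamma$ by the subgroup generated by $\Gamma\cap\Delta$ leaves the first two terms unchanged and does not increase the rank. So we may assume that $\Gamma\cap\Delta$ generates $\Gamma$.

Let $\Gamma'$ be a proper subgroup of $\Gamma$. It misses some element of $\Gamma\cap\Delta$, hence $h(\sQ/\Gamma')>0$. Maximality and Lemma~\ref{lem:fibring} also give
\begin{align*}
h(\sQ/\Gamma')&=h(\sP|\Gamma)-h(\sP|\Gamma')\\
&\ge7\big(J(\sP|\Gamma)-J(\sP|\Gamma')\big)+s(w-\rk\Gamma')\\
&\ge7J(\sQ/\Gamma')+s(w-\rk\Gamma').
\end{align*}
This proves (b). If $\Gamma'\supseteq2\Gamma$, then sums and differences agree modulo $\Gamma'$, so $h(\sQ/\Gamma')\ge14\,d_+(\sQ/\Gamma')$. Since $h(\sQ/\Gamma')>0$, it follows that $13\,d_+(\sQ/\Gamma')<h(\sQ/\Gamma')$. Thus Lemma~\ref{lem:dimension} applies to the pair $\sQ/2\Gamma$ over $\Gamma/2\Gamma\cong\F_2^w$, and gives the first inequality in (c). The second is the case $\Gamma'=2\Gamma$ if $w\ge1$, and is trivial if $w=0$.
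\end{IEEEproof}

We can now prove the bound for the sum and the difference together.

\begin{lemma}[Estimate of $J$]
Let $i\ge0$ be an integer and put $\gamma_i:=(12/13)^i$. Every $8i$-spread pair $\sP$ over a lattice of rank $r$ satisfies $J(\sP)\ge(1-\gamma_i)r$.
\label{lem:J}
\end{lemma}
\begin{IEEEproof}
We use induction on $i$ and, for fixed $i$, induction on $r$. The cases $i=0$ and $r=0$ are trivial. Let $i,r\ge1$. We may assume $J(\sP)<r$.

Apply Lemma~\ref{lem:core} with $s=8i-7$. Since $h(\sP)\ge8ir$, the right side of (a) is positive. The left side would vanish for $\Gamma=\{0\}$, so $w\ge1$. Put $\delta:=d_+(\sQ/2\Gamma)$. From (\ref{eq:parity}) and (c) we obtain a first bound,
\begin{align}
J(\sQ)\ge w-12\delta.
\label{eq:first}
\end{align}

For a second bound, apply Lemma~\ref{lem:spread} to the pair $\sQ|2\Gamma$ with parameter $8i-8$. The primitive subgroups of $2\Gamma$ have the form $2V$ with $V$ primitive in $\Gamma$. So there is such a $V$, with $j:=\rk(\Gamma/V)$, for which $\sQ|2V$ is $(8i-8)$-spread and
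\begin{align*}
h(\sQ/2V)-h(\sQ/2\Gamma)=h\big((\sQ|2\Gamma)/2V\big)\le(8i-8)j.
\end{align*}
On the other hand $h(\sQ/V)\ge(8i-7)j$ by (b). Hence (\ref{eq:parityV}) gives $J(\sQ/2V)\ge\delta+j$. By Lemma~\ref{lem:fibring} and the result for $i-1$,
\begin{align}
J(\sQ)\ge J(\sQ/2V)+J(\sQ|2V)\ge\delta+j+(1-\gamma_{i-1})(w-j)\ge\delta+(1-\gamma_{i-1})w.
\label{eq:second}
\end{align}

Adding twelve times (\ref{eq:second}) to (\ref{eq:first}) eliminates $\delta$ and yields $J(\sQ)\ge(1-\gamma_i)w$. Finally, $\sP/\widehat\Gamma$ is an $8i$-spread pair over a lattice of rank $r-w<r$. Using Lemma~\ref{lem:fibring} twice and the induction on $r$, we conclude that
\begin{align*}
J(\sP)\ge J(\sP/\widehat\Gamma)+J(\sP|\widehat\Gamma)\ge J(\sP/\widehat\Gamma)+J(\sQ)\ge(1-\gamma_i)r.
\end{align*}
\end{IEEEproof}

The last step works with two copies of a pair.

\begin{lemma}[Two copies]
Let $\sP=(X;Y)$ be a plain $t$-spread pair over a lattice $\Lambda$. Let $X_1,X_2,Y_1,Y_2$ be independent, with $X_1,X_2$ distributed as $X$ and $Y_1,Y_2$ as $Y$. Then $\sP^2:=((X_1,X_2);(Y_1,Y_2))$ is a $t$-spread pair over $\Lambda^2$. Moreover, $I(X_1;X_1+X_2)$ and $I(Y_1;Y_1+Y_2)$ are both at most $2d_+(\sP)$.
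\label{lem:copies}
\end{lemma}
\begin{IEEEproof}
Write the quotient map by a primitive subgroup of $\Lambda^2$ as $(x_1,x_2)\mapsto\phi_1x_1+\phi_2x_2\in\Z^j$. Let $\pi$ be the projection of $\mathbb Q^j$ modulo the span of $\phi_1(\Lambda)$. Then $\rk\phi_1+\rk(\pi\phi_2)=j$, and
\begin{align*}
H(\phi_1X_1+\phi_2X_2)=H(\pi\phi_2X_2)+H(\phi_1X_1+\phi_2X_2\,|\,\pi\phi_2X_2)\ge H(\pi\phi_2X)+H(\phi_1X).
\end{align*}
The same holds for $Y$. The kernels of $\phi_1$ and $\pi\phi_2$ are primitive, so the average of the two bounds is at least $tj$.

The second claim follows from the inequality of Kaimanovich and Vershik \cite{KV}. By data processing, $I(X_1;X_1+X_2+Y_1)\le I(X_1;X_1+Y_1)$. Therefore
\begin{align*}
H(X_1+X_2)\le H(X_1+X_2+Y_1)\le2H(X+Y)-H(Y).
\end{align*}
Subtracting $H(X)$ gives the bound for $X$, and the one for $Y$ is symmetric.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:epi}]
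Since $d_+\ge0$, we may assume $t\ge2$. Put $i:=\lfloor(t-2)/8\rfloor$ and $\beta:=(1-\gamma_i)/2$. As $\frac18\log\frac{13}{12}>\frac1{70}$, we have
\begin{align*}
\tfrac12-\beta\le\tfrac12\left(\tfrac{12}{13}\right)^{(t-10)/8}\le2^{-t/70}.
\end{align*}
Let $\alpha$ be the infimum of $d_+(\sP)/\rk\Lambda$ over all plain $t$-spread pairs over nonzero lattices $\Lambda$. It suffices to show that $\alpha\ge\beta$. Suppose that $\alpha<\beta$, and choose such a pair $\sP$, with $\rk\Lambda=r$, for which
\begin{align}
d_+(\sP)<\left(\alpha+\frac{\beta-\alpha}4\right)r.
\label{eq:nearmin}
\end{align}
In particular $d_+(\sP)<r/2$.

Consider the fibre of $\sP^2$ over the subgroup $\{(x,-x):x\in\Lambda\}$, and identify this subgroup with $\Lambda$ through the first coordinate. The fibre is the pair
\begin{align*}
\sF:=(X_1,\,X_1+X_2;\ Y_1,\,Y_1+Y_2),
\end{align*}
in which the two sums are the side information. By Lemma~\ref{lem:spread} there is a primitive $V\subseteq\Lambda$, with $j:=\rk(\Lambda/V)$, such that $\sF|V$ is $(t-2)$-spread and $h(\sF/V)\le(t-2)j$. Since $h(\sP/V)\ge tj$, Lemma~\ref{lem:copies} gives
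\begin{align}
2j\le h(\sP/V)-h(\sF/V)\le\tfrac12I(X_1;X_1+X_2)+\tfrac12I(Y_1;Y_1+Y_2)\le2d_+(\sP)<r.
\label{eq:j}
\end{align}

The side information of $\sF|V$ is equivalent to
\begin{align*}
C:=\big(X_1+X_2,\ X_1\bmod V,\ Y_1+Y_2,\ Y_1\bmod V,\ Y_2\bmod V\big).
\end{align*}
We have $H(X_1-Y_1|C)=H(X_1+Y_2|C)$, because $C$ contains $Y_1+Y_2$. Exchanging $Y_1$ and $Y_2$ shows that this also equals $H(X_1+Y_1|C)$. Thus $d_+(\sF|V)=d_-(\sF|V)$, and Lemma~\ref{lem:J} yields
\begin{align*}
d_+(\sF|V)=\tfrac12J(\sF|V)\ge\beta(r-j).
\end{align*}

The subgroup $\widetilde V:=\{(x,-x):x\in V\}$ is primitive in $\Lambda^2$, and $\sP^2|\widetilde V=\sF|V$. By Lemma~\ref{lem:copies}, $\sP^2/\widetilde V$ is a plain $t$-spread pair over a lattice of rank $r+j$. Lemma~\ref{lem:fibring}, the definition of $\alpha$ and (\ref{eq:j}) now give
\begin{align*}
2d_+(\sP)=d_+(\sP^2)\ge\alpha(r+j)+\beta(r-j)=2\alpha r+(\beta-\alpha)(r-j)\ge2\alpha r+\frac{\beta-\alpha}2\,r.
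\end{align*}
This contradicts (\ref{eq:nearmin}).
\end{IEEEproof}

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:formula}}
\label{sec:main}

We begin with the variational formula. The construction applies two random affine maps to many copies of $X$, as in the leftover hash lemma \cite{ILL}. The first map lowers the dimension until the residues modulo $q$ are nearly uniform. The second thins out the typical sequences until each residue has few representatives. Being affine, it thins out their sums by the same factor.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:formula}]
For $X=\sigma(U_1)$ the expression in (\ref{eq:formula}) equals $D_\sigma$. So the infimum is at most $D^*(q)$.

For the converse, fix $X$ in $\Z^m$ and write $h_0:=H(X)$, $h_q:=H(X\bmod q)$ and $h_+:=H(X+X')$. Fix $0<\epsilon<h_q/2$ and an odd prime $p$ such that the possible values of $X$ are distinct modulo $p$. Let $X^N\in\Z^{mN}$ consist of $N$ i.i.d.\ copies of $X$. Let $\mu$ be its law conditioned on the set of $\ve x$ with
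\begin{align*}
\pp{X^N=\ve x}\le2^{-N(h_0-\epsilon)},\qquad\pp{X^N\equiv\ve x\bmod q}\le2^{-N(h_q-\epsilon)}.
\end{align*}
This set has probability $1-o(1)$ as $N\to\infty$. So for large $N$, the measure $\mu$ gives mass at most $2\cdot2^{-N(h_0-\epsilon)}$ to each point and at most $2\cdot2^{-N(h_q-\epsilon)}$ to each residue class modulo $q$. By typicality there is also a set $\mathcal T$ with $|\mathcal T|\le2^{N(h_++\epsilon)}$ such that
\begin{align*}
\eta:=\sum_{\ve x+\ve x'\notin\mathcal T}\mu(\ve x)\mu(\ve x')=o(1).
\end{align*}

\textbf{Construction.} Put
\begin{align*}
b:=\left\lfloor\frac{N(h_q-2\epsilon)}{\log q}\right\rfloor,\qquad j:=\left\lfloor\frac{N(h_0-h_q)}{\log p}\right\rfloor,\qquad Q:=q^bp^j\le2^{N(h_0-2\epsilon)}.
\end{align*}
Let $\ve A\in\Z^{b\times mN}$ and $\ve a\in\Z^b$ have entries uniform on $\{0,\ldots,q-1\}$. Let $\ve L\in\F_p^{j\times mN}$ and $\ve c\in\F_p^j$ have uniform entries. All entries are independent. For $\ve u\in\F_q^b$ define
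\begin{align*}
\mathcal F_{\ve u}:=\{\ve x:\ \ve A\ve x+\ve a\equiv\ve u\bmod q,\ \ \ve L\ve x+\ve c\equiv\ve0\bmod p\}.
\end{align*}
Call $\ve u$ \textit{good} if $Q\mu(\mathcal F_{\ve u})\ge1/2$. For each good $\ve u$, independently draw $\ve x_{\ve u}$ from $\mu$ conditioned on $\mathcal F_{\ve u}$, and set $\sigma(\ve u):=\ve A\ve x_{\ve u}+\ve a$, computed over the integers. For the other $\ve u$ use any representative. Then $\sigma$ is a lifting of length $b$.

\textbf{Most residues are good.} Let $\ve x,\ve x'$ lie in the support of $\mu$. The probability that both belong to $\mathcal F_{\ve u}$ is $1/Q$ if they are equal, $q^b/Q^2$ if they are distinct but congruent modulo $q$, and $1/Q^2$ otherwise. Hence $Q\mu(\mathcal F_{\ve u})$ has mean $1$ and variance at most
\begin{align*}
Q\cdot2\cdot2^{-N(h_0-\epsilon)}+q^b\cdot2\cdot2^{-N(h_q-\epsilon)}\le4\cdot2^{-N\epsilon}.
\end{align*}
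By Chebyshev's inequality, $\ve u$ fails to be good with probability at most $16\cdot2^{-N\epsilon}$.

\textbf{Most sums fall in a small set.} Let $\ve u\ne\ve u'$. The probability that $\ve x\in\mathcal F_{\ve u}$ and $\ve x'\in\mathcal F_{\ve u'}$ is $0$ if $\ve x\equiv\ve x'\bmod q$, and $1/Q^2$ otherwise. Therefore
\begin{align*}
\pp{\ve u,\ve u'\text{ are good},\ \ve x_{\ve u}=\ve x,\ \ve x_{\ve u'}=\ve x'}\le\frac1{Q^2}\cdot2Q\mu(\ve x)\cdot2Q\mu(\ve x')=4\mu(\ve x)\mu(\ve x').
\end{align*}
Define
\begin{align*}
\mathcal K:=\{\ve A\ve s+2\ve a:\ \ve s\in\mathcal T,\ \ve L\ve s+2\ve c\equiv\ve0\bmod p\}.
\end{align*}
If $\ve u,\ve u'$ are good and $\ve x_{\ve u}+\ve x_{\ve u'}\in\mathcal T$, then $\sigma(\ve u)+\sigma(\ve u')\in\mathcal K$. So, on average over the construction,
\begin{align*}
\pp{\sigma(U_1)+\sigma(U_2)\notin\mathcal K}\le q^{-b}+32\cdot2^{-N\epsilon}+4\eta=o(1).
\end{align*}
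Since $p$ is odd, $2\ve c$ is uniform, and $\mathbb E|\mathcal K|\le|\mathcal T|p^{-j}$. Apply (\ref{eq:fano}) with $L=q^{2b}$, take expectations and use Jensen's inequality. It follows that some outcome of the construction satisfies
\begin{align*}
H\big(\sigma(U_1)+\sigma(U_2)\big)\le N(h_+-h_0+h_q+\epsilon)+o(N).
\end{align*}
Subtracting $b\log q$, dividing by $b$ and letting $N\to\infty$, we find
\begin{align*}
D^*(q)\le\frac{h_+-h_0+3\epsilon}{h_q-2\epsilon}\,\log q.
\end{align*}
The result follows as $\epsilon\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $X$ be binomial with parameters $K$ and $1/2$. As $K\to\infty$ we have $H(X)=\frac12\log(\pi eK/2)+o(1)$, so $H(X+X')-H(X)\to1/2$. Also $X\bmod q$ tends to the uniform distribution. Theorem~\ref{thm:formula} gives $D^*(q)\le1/2$.

Now let $\sigma$ be a lifting of length $b$, and let $\sP$ be the plain pair $(\sigma(U_1);\sigma(U_2))$. Then $d_+(\sP)=bD_\sigma$. A surjective homomorphism $\Z^b\to\Z^j$ remains surjective modulo $q$, so it maps $\sigma(U_1)$ to a vector that is uniform modulo $q$. Hence $\sP$ is $(\log q)$-spread, and Theorem~\ref{thm:epi} gives $D_\sigma\ge1/2-q^{-1/70}$.

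It remains to prove the bound $1/14$. By Corollary~\ref{cor:binary} we may assume $q\ge3$. Apply Lemma~\ref{lem:core} to $\sP$ with $s=0$. By (c) and (\ref{eq:parity}), $J(\sQ)\ge w/2$. By (a),
\begin{align*}
7\big(J(\sP)-J(\sQ)\big)\ge h(\sP/\Gamma)\ge h(\sP/\widehat\Gamma)\ge(b-w)\log q\ge\tfrac32(b-w).
\end{align*}
Thus $J(\sP)\ge3b/14$. Finally $J(\sP)\le3d_+(\sP)$ by (\ref{eq:sumdiff}), which holds for every random vector.
\end{IEEEproof}

\section{Application to arbitrary linear codes}

So far the code was random and the lifting was fixed in advance. In this section the code is arbitrary and the representatives may depend on it. A \textit{representation} of a linear code $\mathcal C\subseteq\F_q^n$ is a map $\tau:\mathcal C\to\Z^n$ with $\tau(\ve t)\equiv\ve t\pmod q$. The sum codeword is now $W^n:=\tau(T_1^n)+\tau(T_2^n)$, with $T_1^n,T_2^n$ independent and uniform on $\mathcal C$.

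\begin{theorem}[Smallest typical sumset]
Let $\mathcal C^{(n)}$ be any sequence of linear codes over $\F_q$ whose dimensions $k$ tend to infinity. For every choice of representations, every typical sumset satisfies
\begin{align*}
\log|\mathcal K^{(n)}|\ge k\big(\log q+D^*(q)-o(1)\big).
\end{align*}
Conversely, there are representations and typical sumsets with $\log|\mathcal K^{(n)}|\le k(\log q+D^*(q)+o(1))$.
\label{thm:codes}
\end{theorem}
\begin{IEEEproof}
After permuting coordinates, the code has a generator matrix $\ve G$ whose first $k$ rows form the identity matrix. The first $k$ coordinates of $\tau(\ve G\ve m)$, as a function of $\ve m$, form a lifting of length $k$. Hence $H(W^n)\ge k(\log q+D^*(q))$. The lower bound follows from (\ref{eq:fano}) with $L=q^{2k}$.

For the converse, fix a lifting $\sigma$. Apply it block by block to the message $\ve m$, using the ordinary digits for any symbols left over, and call the result $\tilde{\ve m}$. Let $\widetilde{\ve G}$ be an integer matrix congruent to $\ve G$, and set $\tau(\ve G\ve m):=\widetilde{\ve G}\tilde{\ve m}$. The sum of two lifted messages has i.i.d.\ blocks, so it lies a.a.s.\ in a set of size $2^{k(\log q+D_\sigma+o(1))}$. The image of this set under $\widetilde{\ve G}$ is a typical sumset. Now let $\sigma$ vary sufficiently slowly with $k$, with $D_\sigma\to D^*(q)$.
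\end{IEEEproof}

\begin{remark}
Zhu and Gastpar observed that a code of rate $R$ with no parity symbols other than zeros has a typical sumset of exponent $R(1+D(q)/\log q)$ \cite[Remark~2]{ZG}. Such a code corrects no errors. Theorem~\ref{thm:codes} shows that with free representatives, every sequence of linear codes of rate $R>0$ attains the smaller exponent $R(1+D^*(q)/\log q)$, and none goes below it. The representatives used for this may be very large, so the attainability says nothing about power-constrained channels. The lower bound holds with or without a power constraint.
\end{remark}

\appendices

\section{Proof of Proposition~\ref{prop:threshold}}
\label{app:threshold}

Let $\nu(\ve w)$ be the number of pairs $(\ve t,\ve v)\in\F_q^n\times\F_q^n$ with $\sigma(\ve t)+\sigma(\ve v)=\ve w$, and fix $\epsilon>0$. The messages $M_1,M_2$ are a.a.s.\ linearly independent. Given such messages, $T_1^n$ and $T_2^n$ are independent and uniform on $\F_q^n$. Then $W^n$ has i.i.d.\ blocks and takes the value $\ve w$ with probability $\nu(\ve w)q^{-2n}$. By the law of large numbers, a.a.s.
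\begin{align}
2^{-n(D_\sigma+\epsilon)}\le\nu(W^n)q^{-n}\le2^{-n(D_\sigma-\epsilon)}.
\label{eq:nu}
\end{align}

Let $Z$ be the number of $\ve m\in\F_q^{k_2}\times\{\ve0\}$ with
\begin{align*}
\sigma(T_1^n\oplus T_2^n\ominus\ve G\ve m)+\sigma(\ve G\ve m)=W^n.
\end{align*}
Since $R_1<\log q$, the matrix $\ve G$ is a.a.s.\ injective. In that case $P_{\mathcal S}(W^n)=Zq^{-k_1-k_2}$, because $W^n$ determines $M_1\oplus M_2$. If $\ve m$ is outside the span of $M_1,M_2$, then $\ve G\ve m$ is uniform given $(M_1,M_2,T_1^n,T_2^n)$. So the conditional mean of $Z$ is at most $q^2+q^{k_2}\nu(W^n)q^{-n}$. By (\ref{eq:nu}) and Markov's inequality, a.a.s.\ $\frac1n\log Z\le\max\{R_2-D_\sigma,0\}+2\epsilon$. This shows that a.a.s.
\begin{align*}
-\frac1n\log P_{\mathcal S}(W^n)\ge R_1+\min\{R_2,D_\sigma\}-3\epsilon.
\end{align*}

In the other direction, we always have $P_{\mathcal S}(W^n)\ge q^{-k_1-k_2}$. Moreover, the values of $\nu$ on each residue class modulo $q$ add up to $q^n$. So at most $q^{k_1}2^{n(D_\sigma+\epsilon)}$ vectors reduce to a codeword and satisfy the left inequality in (\ref{eq:nu}). Those among them with $P_{\mathcal S}(\ve w)<q^{-k_1}2^{-n(D_\sigma+2\epsilon)}$ have total probability at most $2^{-n\epsilon}$. Hence a.a.s.
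\begin{align*}
-\frac1n\log P_{\mathcal S}(W^n)\le R_1+\min\{R_2,D_\sigma\}+3\epsilon.
\end{align*}

This proves the convergence. The vectors $\ve w$ for which $-\frac1n\log P_{\mathcal S}(\ve w)$ is within $\epsilon_n$ of the limit form the required typical sumset, if $\epsilon_n\to0$ slowly enough. An exponentially smaller set captures a vanishing part of their probability.

\section{A distribution on three points}
\label{app:binary}

Let $X$ take the values $0,1,2$ with probabilities $\frac12+\epsilon$, $\frac12-2\epsilon$, $\epsilon$. Then $X+X'$ takes the values $0,\ldots,4$ with probabilities
\begin{align*}
\tfrac14+\epsilon+\epsilon^2,\quad\tfrac12-\epsilon-4\epsilon^2,\quad\tfrac14-\epsilon+6\epsilon^2,\quad\epsilon-4\epsilon^2,\quad\epsilon^2.
\end{align*}
As $\epsilon\searrow0$ we obtain
\begin{align*}
H(X)&=1+\epsilon\log\frac e{2\epsilon}+O(\epsilon^2),\\
H(X+X')&=\frac32+\epsilon\log\frac e{2\epsilon}-2\epsilon^2\log\frac1\epsilon+O(\epsilon^2),\\
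H(X\bmod2)&=1+O(\epsilon^2).
\end{align*}
The coefficient of $\epsilon^2\log\frac1\epsilon$ consists of $-4$ from the value $3$ and $+2$ from the value $4$. For $q=2$ the ratio in (\ref{eq:formula}) is therefore $\frac12-2\epsilon^2\log\frac1\epsilon+O(\epsilon^2)$, which is below $1/2$ for small $\epsilon$.

For the numerical bound take the probabilities $0.514$, $0.483$, $0.003$. The probabilities of $X+X'$ are exactly
\begin{align*}
0.264196,\quad0.496524,\quad0.236373,\quad0.002898,\quad0.000009.
\end{align*}
To within $10^{-6}$, we have $H(X)=1.025769$, $H(X+X')=1.525305$ and $H(X\bmod2)=0.999166$. The ratio is at most $0.499538/0.999165<0.49996$.

\end{document}
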